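# No Universal Feedback for Minimax and Nash Equilibrium Seeking Without Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time optimizers can be designed as feedback laws for an integrator. For minimax and Nash equilibrium problems, their global guarantees rest on hypotheses such as monotonicity or the absence of spurious critical points of a Lyapunov function. This paper asks whether a better feedback could dispense with such hypotheses when the solution is unique and nondegenerate. We prove that no memoryless feedback can, however many derivatives it reads. Every such feedback fails on a zero-sum game that is a quadratic saddle up to a change of coordinates. The obstruction persists for controllers with any finite number of internal states, provided that their response is uniformly ultimately bounded. For general games in dimension at least three, it also persists under time-periodic feedback that rests at solutions. Its source is the Hopf map, and it is absent for minimization. The boundedness condition cannot be dropped: one smooth feedback with a single unbounded integrator globally stabilizes the solution of every proper problem with a unique nondegenerate zero.

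**Index Terms:** Lyapunov methods; continuous-time optimization; minimax problems; Nash equilibrium seeking; topological obstructions; dynamic feedback.

## I. Introduction

Three results shape the theory of nonlinear stabilization. Sontag's formula turns any control Lyapunov function into a stabilizer [2]. Brockett's condition shows that topology can forbid every continuous static stabilizer [3]. Coron's theorem shows that periodic feedback overcomes this obstruction for controllable driftless systems [4].

Mudrik, Kaminer, Kragelund, and Clark [1] carried the first of these results into optimization. They encode the optimality conditions in a stationarity mapping $S$, take $V=\frac12\|S\|^2$ as an optimization Lyapunov function (OLF), and design feedback for the plant $\dot z=u$. Their Hessian-gradient, Newton, and gradient dynamics (HGD, ND, and GD) achieve exponential, finite-time, fixed-time, or prescribed-time convergence. All three need OLF regularity, which says that $\nabla V$ vanishes only at solutions. Recent fixed-time results for non-monotone equations likewise assume a nondegenerate Jacobian away from the solutions [5]. It is therefore natural to ask whether such hypotheses reflect the particular designs or a limit on all designs.

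Earlier negative results do not settle this question. Some concern particular families of algorithms, such as first-order minimax schemes [6], methods that avoid maxima [7], and dimer-type saddle searches [8]. Others restrict the available information: uncoupled dynamics fail [9], and convergent price mechanisms need most of the Jacobian [10]. Saari's theorem [11] concerns discrete iterations and holds already in one dimension, where continuous-time descent succeeds. A third group uses games whose equilibrium set has nontrivial topology [12], [13], so it does not apply to a unique solution.

On the positive side, path-following processes converge for generic problems, but they start at special points or store their starting point [14], [15]. Globally convergent dynamics also exist when the designer reads the entire game in advance [16], [17].

The main contribution of this paper is a Brockett-type theorem for equilibrium seeking, together with a converse. Table I summarizes the results. The feedback may be centralized, may read derivatives of any finite order, and may carry any finite number of internal states. Each problem in the class has one nondegenerate solution and is easy to stabilize by a feedback tailored to it. What fails is the existence of one feedback for all of them.

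**Table I.** Is there one feedback that converges from every initial state on every problem with a unique nondegenerate solution? Bold entries are the contributions of this paper.

| Problem | Memoryless | Finite memory, bounded response | Periodic, bounded response, at rest on solutions | One unbounded integrator |
|---|---|---|---|---|
| Minimization | yes (GD) | yes (GD) | yes (GD) | yes |
| Minimax | **no** | **no** | open | **yes** |
| General games, $N\ge3$ | **no** | **no** | **no** | **yes** |

The proof compares a vector field with the displacement of its flow, a device due to Krasnosel'skii [18] and developed for stabilization in [19]. The Brouwer degree gives no contradiction here. We use the next stable invariant, which is familiar from bifurcation theory [20], [21]. The converse adapts the dense search of Mårtensson's universal adaptive controller [22], adding a reset that gives Lyapunov stability.

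Section II fixes the model, and Section III constructs the obstruction. Sections IV and V apply it to minimax and Nash problems. Section VI gives the converse, and Section VII concludes. Longer proofs are in the Appendix.

## II. Mathematical Background

Norms are Euclidean, and $B_a$ is the open ball of radius $a$ about the origin. Smooth means $\mathcal C^\infty$. The list of partial derivatives of $J$ at $z$ of orders $0,\dots,r$ is $D^rJ(z)$.

### A. Problem Class

Let $z=\operatorname{col}(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}$, where $x$ minimizes and $y$ maximizes, and let $N=n_x+n_y$. Set
$$E=\operatorname{diag}(I_{n_x},-I_{n_y}),\qquad q(z)=\tfrac12z^\top Ez .$$
The stationarity mapping of a cost $J$ is $S_J=E\nabla J$. In particular, $S_q(z)=z$.

**Definition II.1 (Test Problems).** The class $\mathcal Z$ consists of the smooth costs that equal $q$ outside a compact set. The subclass $\mathcal P$ consists of the costs $J=q\circ\phi$ such that:

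1. $\phi$ is a diffeomorphism of $\mathbb R^N$ that equals the identity outside a compact set;
2. $J(z)=q(z-z^\star)$ near $z^\star=\phi^{-1}(0)$.

A cost in $\mathcal P$ has exactly one stationary point, $z^\star$. It is a strongly convex-concave quadratic near $z^\star$ and near infinity.

### B. Feedback Model

Fix any $r\ge1$ and $m\ge0$. A *feedback* has memory $w\in\mathbb R^m$ and produces the closed loop
$$\dot z=k\big(t,z,w,D^rJ(z)\big),\qquad \dot w=h\big(t,z,w,D^rJ(z)\big).\tag{1}$$
The maps $k,h$ are continuous and periodic in $t$, with the period normalized to one. The feedback is *autonomous* if they do not depend on $t$, and *memoryless* if $m=0$.

We assume throughout that solutions are unique in forward time. They then depend continuously on initial data and parameters [23]. Write $\xi=\operatorname{col}(z,w)$, and let $\varphi^J_t(\xi)$ be the solution that starts from $\xi$ at time zero.

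**Definition II.2 (Universal Feedback).** A feedback is *universal* on $\mathcal P$ if, for every $J\in\mathcal P$, every solution of (1) is forward complete and satisfies $z(t)\to z^\star$.

This definition asks for no rate, no Lyapunov stability, and no convergence of the memory.

**Assumption II.3 (Bounded Response).** Let $\mathcal K$ be the convex hull of any finite subset of $\mathcal Z$. Solutions for $J\in\mathcal K$ are forward complete, and there is an *ultimate bound* $R$ with the following property. For every $R'$ there is $T$ such that
$$\|\varphi_t^J(\xi)\|<R\quad\text{for all }J\in\mathcal K,\ \|\xi\|\le R',\ t\ge T.$$

**Proposition II.4 (Sufficient Conditions).** Assumption II.3 holds in each of the following cases.

(a) On the single problem $q$, the closed loop is input-to-state stable with respect to additive errors in the measurement $D^rq(z)$.

(b) The feedback is universal, and either $m=0$ or there is $R_0$ such that
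$$w^\top h\le-1\quad\text{whenever }\|w\|\ge R_0 .\tag{2}$$

The proof is in Appendix A. Case (a) covers every linear controller that is driven by $S_J(z)$ and stabilizes $q$, including momentum methods.

### C. The Hopf Degree

Let $\Omega\subset\mathbb R^{d+1}$ be bounded and open, with $d\ge2$. Let $F:\overline\Omega\to\mathbb R^d$ be continuous and nonzero on $\partial\Omega$, and choose $0<\varepsilon<\min_{\partial\Omega}\|F\|$. Send $p$ to $F(p)/(\varepsilon-\|F(p)\|)$ if $p\in\Omega$ and $\|F(p)\|<\varepsilon$, and to $\infty$ otherwise.

This defines a map of spheres $\mathbb S^{d+1}\to\mathbb S^d$. Its class in the first stable homotopy group $\pi_1^s\cong\mathbb Z/2$ is denoted $\deg_H(F,\Omega)$.

**Lemma II.5 (Properties of the Hopf Degree [21], [24]).**

(D1) $\deg_H(F,\Omega)$ depends only on the homotopy class of $F:\partial\Omega\to\mathbb R^d\setminus\{0\}$.

(D2) It is unchanged if $\Omega$ is replaced by an open subset containing all zeros of $F$. It vanishes if there are no zeros.

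(D3) It is unchanged if $F$ is replaced by $(p,w)\mapsto(F(p),w)$ on $\Omega\times B_R$.

(D4) Let $\Omega=\{(z,\lambda):(\|z\|,\lambda)\in\mathcal R\}$, where $\mathcal R=(r_1,r_2)\times(0,1)$ and $r_1>0$. Suppose $F=Q(\|z\|,\lambda)z$ on $\partial\Omega$, where $Q$ is a rotation of a fixed plane whose angle makes one full turn along $\partial\mathcal R$. Then $\deg_H(F,\Omega)=1$.

In (D4), the associated map of spheres is the Hopf construction on the loop $Q$. It is therefore the $(d-2)$-fold suspension of the Hopf map, which generates $\pi_1^s$.

## III. A Topological Obstruction

Let $n_x,n_y\ge1$. We construct a segment of games with Hopf degree one, and show that a feedback without false equilibria inherits this degree. We then show that global convergence forces the degree to vanish.

### A. The Twisted Game

Let $Q(\alpha)=e^{\alpha K}$ be the rotation through the angle $\alpha$ in the $(x_1,y_1)$-plane. Thus $K^\top=-K$ and $EK=-KE$. Given $b>0$, choose a smooth function $\alpha$ that equals $\pi$ on $[0,2b]$ and $0$ on $[3b,\infty)$. Define
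$$\phi(z)=Q(\alpha(\|z\|))z,\qquad J_1=q\circ\phi,\qquad J_\lambda=(1-\lambda)q+\lambda J_1.\tag{3}$$

The map $\phi$ is a diffeomorphism, and $q\circ Q(\pi)=q$. Hence $J_1\in\mathcal P$, with solution $z^\star=0$. Every $J_\lambda$ equals $q$ outside $\{2b<\|z\|<3b\}$. Put $A=\{b<\|z\|<4b\}$.

**Lemma III.1 (Degree of the Twist).** The map $(z,\lambda)\mapsto S_{J_\lambda}(z)$ has Hopf degree one on $A\times(0,1)$.

*Proof.* On the boundary, the map equals $z$ except on the face $\lambda=1$. We have
$$\nabla\phi=Q(\alpha)(I+M),\qquad M=\alpha'(\|z\|)\,Kzz^\top/\|z\|.$$
Since $z^\top Kz=0$, we have $M^2=0$. Using $Q(-\alpha)E=EQ(\alpha)$ gives
$$S_{J_1}(z)=E\,\nabla\phi^\top E\,\phi(z)=E(I+M^\top)E\;Q(2\alpha)z .$$

The matrix $I+\tau M^\top$ is invertible for every $\tau$, and $M=0$ near $\partial A$. So $S_{J_1}$ is homotopic to $Q(2\alpha)z$ through zero-free maps that are fixed on $\partial A$. The angle $2\alpha$ makes one full turn across $A$, and (D1) and (D4) apply. ∎

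A half turn of the coordinates thus restores the cost but turns its gradient through a full turn. For a definite quadratic, the two rotations in this computation cancel.

### B. Transfer to the Closed Loop

Choose a smooth, compactly supported $\psi$ that equals one on $B_{5b}$. Define the shifted costs
$$J^v(z)=q(z)+\psi(z)\,v^\top Ez .$$
They depend affinely on $v$ and satisfy $S_{J^v}(z)=z+v$ on $B_{5b}$.

Let $\rho\ge4b$ bound $\|S_{J_\lambda}(z)\|$ for $\|z\|\le4b$ and $\lambda\in[0,1]$. Let $\mathcal K_b$ be the convex hull of $q$, $J_1$, and the costs $J^v$ for which $v$ is a vertex of $[-2\rho,2\rho]^N$.

**Lemma III.2 (Degree Transfer).** Let $\Delta:\mathcal K_b\times\mathbb R^{N+m}\to\mathbb R^{N+m}$ be continuous, and suppose that for some $R$,
$$\Delta(J,z,w)=0\ \Longrightarrow\ S_J(z)=0\ \text{ and }\ \|w\|<R.\tag{4}$$
Suppose also that $\Delta(q,\cdot)$ has Brouwer degree one on a bounded open set containing its zeros. Then $(\xi,\lambda)\mapsto\Delta(J_\lambda,\xi)$ has Hopf degree one on
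$$\Omega=A\times\{\|w\|<R\}\times(0,1).$$

*Proof sketch.* At each point, deform the game into a shifted quadratic while holding the value of the stationarity mapping fixed. By (4), no boundary zero appears. The result is a degree-one function of $(S_{J_\lambda}(z),w)$ alone, so Lemma III.1 applies. Appendix B gives the full argument. ∎

### C. Consequence of Global Convergence

For a feedback satisfying Assumption II.3, choose radii in the following order.

1. Let $a$ be an ultimate bound for $\{q\}$.
2. Let $b>a$ be any radius such that $\varphi_t^q(\overline B_a)\subset B_b$ for all $t\ge0$.
3. Let $R$ be an ultimate bound for $\mathcal K_b$, and let $R'>R+4b$.

Then $\Omega'=\{a<\|\xi\|<R'\}\times(0,1)$ contains $\Omega$. Define the displacement $\Delta_t(J,\xi)=\xi-\varphi_t^J(\xi)$.

**Lemma III.3 (Inward Return).** Suppose every solution for $J_1$ satisfies $\limsup_{t\to\infty}\|z(t)\|<2b$. Then there is an integer $T\ge1$ such that
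$$\|\varphi_t^{J_\lambda}(\xi)\|<\|\xi\|\quad\text{for all }(\xi,\lambda)\in\partial\Omega',\ t\ge T.\tag{5}$$
Moreover, $\Delta_T(J_\lambda,\xi)$ has Hopf degree zero on $\Omega'$, and $\Delta_T(q,\cdot)$ has Brouwer degree one on $B_a$.

*Proof.* On the faces $\|\xi\|=R'$ and $\lambda=0$, (5) follows from Assumption II.3.

A solution for $q$ that starts in $\overline B_a$ stays in $B_b$, where all the $J_\lambda$ agree. By uniqueness, it is also the solution for each $J_\lambda$. It lies in $B_a$ after a uniform time $T_0$. This settles the face $\|\xi\|=a$.

On the face $\lambda=1$, each solution eventually has $\|z\|<2b$ and from then on solves the closed loop for $q$. It therefore lies in $B_a$ at some integer time $n$. Nearby solutions also lie in $B_a$ at time $n$. By periodicity and the preceding paragraph, they remain in $B_a$ after time $n+T_0$. Compactness of the face gives (5).

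By (5), $\xi-\tau\varphi_T^{J_\lambda}(\xi)$ is nonzero on $\partial\Omega'$ for $\tau\in[0,1]$. At $\tau=0$ this map is $\xi$, which has no zero in $\Omega'$ and has degree one on $B_a$. ∎

## IV. Minimax Problems

### A. Local Indistinguishability

The games in $\mathcal K_b$ may have many stationary points. The next lemma converts a false equilibrium for any of them into a false equilibrium for a game in $\mathcal P$.

**Lemma IV.1 (Realization at a Point).** Let $n_x,n_y\ge1$, let $J$ be smooth, and suppose $\nabla J(z_0)\ne0$. Then some $\widetilde J\in\mathcal P$ equals $J$ near $z_0$.

*Proof.* Since $q$ is indefinite, there is $p\ne0$ with $q(p)=J(z_0)$. The function $J$ is a submersion at $z_0$, and $q$ is a submersion at $p$. Hence there is a local diffeomorphism $\phi_0$ with $\phi_0(z_0)=p$ and $q\circ\phi_0=J$. Since $N\ge2$, we can make $\phi_0$ preserve orientation by reflecting a coordinate along the level sets.

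Choose $z^\star\ne z_0$. By the disc theorem [25, Ch. 8], two orientation-preserving embeddings of a pair of disjoint closed $N$-discs in $\mathbb R^N$, $N\ge2$, differ by a compactly supported diffeomorphism. So some compactly supported diffeomorphism $\phi$ equals $\phi_0$ near $z_0$ and $z-z^\star$ near $z^\star$. Take $\widetilde J=q\circ\phi$. ∎

### B. Main Result

**Theorem IV.2 (No Universal Minimax Feedback).** Let $n_x,n_y\ge1$, and let $r$ and $m$ be arbitrary. Every autonomous feedback that satisfies Assumption II.3 fails in at least one of two ways:

(i) for some $J\in\mathcal P$, the closed loop has an equilibrium with $z\ne z^\star$;

(ii) for every sufficiently large $b$, the twisted game $J_1\in\mathcal P$, whose solution is $z^\star=0$, has a closed-loop trajectory with $\limsup_{t\to\infty}\|z(t)\|\ge2b$.

In particular, the feedback is not universal.

*Proof sketch.* If (i) fails, Lemma IV.1 shows that the negative of the closed-loop vector field satisfies (4). If (ii) also fails, that field is homotopic on $\partial\Omega'$ to $\Delta_T$. Lemmas III.2 and III.3 then assign it different Hopf degrees. The complete proof is in Appendix C. ∎

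**Corollary IV.3 (Memoryless and Bounded-Memory Feedback).** If $n_x,n_y\ge1$, no autonomous feedback that is memoryless or satisfies (2) is universal.

*Proof.* A universal one would satisfy Assumption II.3 by Proposition II.4(b), contradicting Theorem IV.2. ∎

**Corollary IV.4 (Dichotomy).** A universal autonomous feedback with bounded response exists if and only if $n_x=0$ or $n_y=0$.

*Proof.* Necessity is Theorem IV.2. If $n_y=0$, every $J\in\mathcal P$ is coercive and has one critical point, so $\dot z=-S_J(z)$ is universal. It satisfies Proposition II.4(a). The case $n_x=0$ is symmetric. ∎

**Remark IV.5 (Singular Gains and Decay Laws).** Corollary IV.3 also covers memoryless laws that are defined and locally Lipschitz only where $S_J\ne0$. Replace such a law $k$ by $\|S_J\|k/(1+\|k\|)$, extended by zero. This preserves its orbits and makes it continuous. Solutions remain unique because $\|\dot z\|\le\|S_J(z)\|$. A prescribed-time factor $\mu/(T-t)$ is removed by a change of time. Thus none of the four decay laws of [1] avoids the obstruction.

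### C. Illustrative Example: Gradient and Hessian-Gradient Dynamics

Both alternatives of Theorem IV.2 occur. By Lemma IV.1, some $J\in\mathcal P$ is affine and nonconstant on an open set. There $\nabla V=0$ and $V>0$. HGD and ND are then undefined, and the regularized HGD of [1] stalls, as in (i).

The flow $\dot z=-S_J(z)$ has no false equilibrium, so it falls under (ii).

In the plane, a locally Lipschitz memoryless feedback with bounded response that avoids (i) fails on an open set. Indeed, the trajectory in (ii) is bounded and never enters $\overline B_a$, so the Poincaré–Bendixson theorem gives a periodic orbit. This orbit surrounds the only equilibrium, and no trajectory starting outside it converges.

## V. Nash Equilibrium Seeking Problems

### A. Games With Strongly Convex Costs

The solution of a game in $\mathcal P$ is a strict local saddle point. The obstruction also holds for global Nash equilibria of convex games. Given $J\in\mathcal Z$ with $n_x,n_y\ge1$, consider the standard imitation game in which two players choose $\hat z,z\in\mathbb R^N$ and minimize, respectively,
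$$\tfrac12\|\hat z-z+S_J(z)\|^2\qquad\text{and}\qquad\tfrac12\|z-\hat z\|^2.\tag{6}$$
Each cost is strongly convex in its player's decision. For $J\in\mathcal P$, the unique Nash equilibrium is $(z^\star,z^\star)$.

**Corollary V.1 (Convex Games).** Consider an autonomous feedback with finite-dimensional memory that reads finitely many derivatives of both costs at $(\hat z,z)$. If it satisfies Assumption II.3 on the games (6), then for some $J\in\mathcal P$ it has a trajectory that does not converge to the Nash equilibrium.

*Proof.* Its measurements are continuous functions of $\hat z$, $z$, and finitely many derivatives of $J$ at $z$. It is therefore a feedback (1) with memory $(\hat z,w)$, and Theorem IV.2 applies. ∎

### B. Time-Periodic Feedback

Every smooth $S:\mathbb R^N\to\mathbb R^N$ is the pseudogradient of a game with $N$ scalar decisions. Let $\mathcal P'$ consist of the smooth maps that equal the identity outside a compact set, have exactly one zero $z^\star$, and equal $z-z^\star$ near it.

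A feedback for this class reads $D^rS(z)$. Fix any splitting of $N$ with $n_x,n_y\ge1$. The feedback acts on $\mathcal Z$ through $J\mapsto S_J$, which maps $\mathcal P$ into $\mathcal P'$.

**Theorem V.2 (No Universal Periodic Feedback).** Let $N\ge3$. Consider a periodic feedback with $k=0$ whenever $S(z)=0$. If it is memoryless, satisfies (2), or satisfies Assumption II.3, then it is not universal on $\mathcal P'$.

*Proof sketch.* A closed orbit cannot separate $\mathbb R^N$. If it avoids the zeros of a problem, those zeros can be merged into one without changing the problem near the orbit. Universality therefore gives (4) for $\Delta_T$ itself, and Lemmas III.2 and III.3 again conflict. See Appendix D. ∎

## VI. A Universal Feedback With One Integrator

We now show that a single unbounded state removes the obstruction. The state acts as a search clock while descent is stalled, and it resets near the solution.

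Fix the following objects, independently of the problem:

- a dense sequence $(p_j)_{j\ge3}$ in $\mathbb R^N$;
- smooth functions $a_j\ge0$ supported in $I_j=[2^j,2^j+1]$, with $\int a_j=j$;
- a smooth $\chi:\mathbb R\to[0,1]$ that equals one on each $I_j$ and zero on each $[2^j+2,2^{j+1}-1]$;
- a smooth $\beta:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$.

With $V=\frac12\|S(z)\|^2$, $w\in\mathbb R$, and $\theta=Ve^w$, define
$$\begin{aligned}
\dot z&=-\big(1-\chi(w)\beta(\theta)\big)\nabla V+V\beta(\theta/2)\sum_{j\ge3}a_j(w)\|p_j-z\|^2(p_j-z),\\
\dot w&=V-\big(1-\beta(2\theta)\big)(\det\nabla S)^2\,w .
\end{aligned}\tag{7}$$
This feedback is autonomous and smooth in $(z,w,S,\nabla S)$.

**Theorem VI.1 (One Integrator Suffices).** Let $S\in\mathcal C^2(\mathbb R^N,\mathbb R^N)$ satisfy $\|S(z)\|\to\infty$ as $\|z\|\to\infty$. Suppose $S$ has exactly one zero $z^\star$ and $\nabla S(z^\star)$ is nonsingular. Then $(z^\star,0)$ is globally asymptotically stable and locally exponentially stable for (7). In particular, (7) is universal on $\mathcal P$ and on $\mathcal P'$.

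*Proof sketch.* The function $\min\{V,e^{-w}\}$ never increases. It cannot level off above zero, because the clock advances at every spurious critical point of $V$. If the clock runs long enough, the search places $z$ near $z^\star$, where descent outpaces the clock and $w$ resets. Appendix E contains the details. ∎

Theorem VI.1 needs no OLF regularity away from $z^\star$. It is an existence result based on exhaustive search, and we claim no efficiency for it. By Theorem IV.2, every universal autonomous design must, like (7), violate Assumption II.3.

## VII. Conclusions

For minimization, uniqueness of the stationary point lets one memoryless feedback converge globally. For minimax problems, no memoryless feedback has this property, and neither higher derivatives nor finite memory with bounded response restores it. One unbounded integrator does. A globally convergent autonomous design of the form (1) must therefore impose a structural hypothesis, such as OLF regularity, or give up bounded response.

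The negative results produce one nonconvergent trajectory. This excludes global Lyapunov certificates and global settling-time bounds, but it does not assert failure on a set of positive measure. We have not treated feedback that evaluates the problem at several points at once, or periodic feedback restricted to zero-sum or planar games.

## Appendix

### A. Proof of Proposition II.4

(a) The differences $D^rJ-D^rq$ are bounded uniformly over $J\in\mathcal K$ and $z\in\mathbb R^N$. Each solution for $J$ is thus a solution for $q$ with a uniformly bounded measurement error. The input-to-state estimate gives the claim.

(b) Put $R_0=0$ if $m=0$. By (2), $\|w(t)\|\le\max\{\|w(0)\|,R_0\}$ for all $t\ge0$, and $\|w(t)\|\le R_0$ for $t\ge\|w(0)\|^2/2$.

First consider $q\in\mathcal P$. By universality, every solution lies in $B=B_{R_0+1}$ at all large integer times. By continuity, compactness, and periodicity, solutions starting at any time in a given bounded set reach $B$ at a later integer time. The delay is uniformly bounded, and so are the solutions during it. Applying this repeatedly to $\overline B$ shows that the set reachable under $q$ from any bounded set is bounded.

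Now choose $\varrho\ge R_0+1$ such that every $J\in\mathcal K$ equals $q$ on $\{\|z\|\ge\varrho\}$. Take $J\in\mathcal K$ and $\|\xi(0)\|\le R'$. While $\|z\|>\varrho$, the trajectory solves the closed loop for $q$, starting either from $\xi(0)$ or from a state with $\|z\|=\varrho$.

Hence the trajectory is bounded in terms of $R'$. Moreover, $\|z(t_1)\|\le\varrho$ at some time $t_1\in[R'^2/2,T]$, where $T$ depends only on $R'$. After $t_1$, the trajectory stays in the set reachable under $q$ from $\{\|z\|\le\varrho,\ \|w\|\le R_0\}$. This set is bounded and independent of $R'$ and $J$. ∎

### B. Proof of Lemma III.2

*Step 1 (reduction to the value of $S$).* Take $\|z\|\le4b$ and $\lambda\in[0,1]$, and put $s=S_{J_\lambda}(z)$. For $\tau\in[0,1]$, concatenate the homotopies
$$\Delta\big((1-\tau)J_\lambda+\tau J^{s-z},\,z,\,w\big)\qquad\text{and}\qquad\Delta\big(J^{s-(1-\tau)z},\,(1-\tau)z,\,w\big).$$
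All these costs belong to $\mathcal K_b$. At every stage, the stationarity mapping of the cost equals $s$ at the evaluation point. By (4), neither homotopy vanishes where $s\ne0$ or $\|w\|=R$.

The final map is $G(S_{J_\lambda}(z),w)$, where
$$G(s,w)=\Delta(J^s,0,w)\quad\text{on}\quad\mathcal B=\{\|s\|\le\rho,\ \|w\|\le R\}.$$

*Step 2 (the homotopy class of $G$).* Take $\lambda=0$, so that $s=z$. Step 1 shows that $G$ and $\Delta(q,\cdot)$ have the same Brouwer degree on $\{\|z\|<4b,\ \|w\|<R\}$. This set contains all zeros of both maps, so $G$ has degree one on the interior of $\mathcal B$.

By Hopf's degree theorem, $G|_{\partial\mathcal B}$ is homotopic to the inclusion in $\mathbb R^{N+m}\setminus\{0\}$. The set
$$Y=\{(s,w)\in\mathcal B:\ s\ne0\text{ or }\|w\|=R\}$$
deformation retracts radially onto $\partial\mathcal B$, and $G$ has no zero on $Y$. Thus $G|_Y$ is also homotopic to the inclusion through zero-free maps.

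*Step 3 (conclusion).* The map $(z,w,\lambda)\mapsto(S_{J_\lambda}(z),w)$ sends $\partial\Omega$ into $Y$. By Steps 1 and 2, it is homotopic on $\partial\Omega$ to $\Delta(J_\lambda,z,w)$ through zero-free maps. The claim follows from (D1), (D3), and Lemma III.1. ∎

### C. Proof of Theorem IV.2

Suppose both alternatives fail. Choose the radii of Section III-C, with $b$ such that the hypothesis of Lemma III.3 holds. Let $\Delta(J,\xi)$ be the negative of the closed-loop vector field.

*Step 1 (no false equilibria).* Suppose $\Delta(J,z,w)=0$ with $J\in\mathcal K_b$. If $S_J(z)\ne0$, Lemma IV.1 gives a game in $\mathcal P$ with the same measurements at $z$. That game has the equilibrium $(z,w)$ with $z\ne z^\star$, which is alternative (i). Hence $S_J(z)=0$. Equilibria also obey the ultimate bound $R$, so (4) holds.

*Step 2 (comparison with the flow).* The family
$$H_t(\xi,\lambda)=\int_0^1\Delta\big(J_\lambda,\varphi^{J_\lambda}_{\tau t}(\xi)\big)\,d\tau,\qquad t\in[0,T],$$
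is continuous. It equals $\Delta$ at $t=0$ and $\Delta_t/t$ for $t>0$.

A zero of $H_t$ is an equilibrium or a periodic point. By (5), there is none on $\partial\Omega'$. Lemma III.3 therefore shows that $\Delta(J_\lambda,\xi)$ has Hopf degree zero on $\Omega'$, and that $\Delta(q,\cdot)$ has Brouwer degree one on $B_a$. This ball contains every equilibrium for $q$.

*Step 3 (excision).* By (4), a zero of $\Delta(J_\lambda,\xi)$ has either $z=0$, or $2b<\|z\|<3b$ and $0<\lambda<1$. In the first case it is an equilibrium for $q$, so $\|\xi\|<a$. In the second case it lies in $\Omega$.

Thus all zeros in $\Omega'$ lie in $\Omega$, and (D2) gives Hopf degree zero on $\Omega$. Lemma III.2 gives Hopf degree one, a contradiction. ∎

### D. Proof of Theorem V.2

Suppose the feedback is universal on $\mathcal P'$. It is then universal on $\mathcal P$. By Proposition II.4(b), Assumption II.3 holds in all three cases. Take the radii and the integer $T$ of Lemma III.3.

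*Step 1 (realization along a curve).* Let $S=S_J$ with $J\in\mathcal Z$. Let $\Gamma$ be the image of a closed $\mathcal C^1$ curve on which $S\ne0$. We claim that some $\widetilde S\in\mathcal P'$ equals $S$ near $\Gamma$.

The set $\Gamma$ has finite length, hence zero $(N-1)$-dimensional measure, so its complement is connected. Choose a compact, connected, smooth domain $U\subset\mathbb R^N\setminus\Gamma$ whose interior contains all zeros of $S$. Since $S$ is the identity near infinity, it has degree one on $U$.

Remove from $U$ a small interior ball with center $z^\star$. Prescribe $z-z^\star$ on this ball and $S$ on a collar of $\partial U$ and outside $U$. The remaining region is connected, and its boundary data have total degree zero.

Hopf's extension theorem [25, Ch. 5] states that a degree-zero map from the boundary of a compact, connected, oriented $N$-manifold to $\mathbb S^{N-1}$ extends over the manifold. So the data extend without zeros. Smoothing away from $\Gamma$, $z^\star$, and infinity gives $\widetilde S$.

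*Step 2 (no false periodic orbits).* Suppose $\Delta_T(J,z,w)=0$ with $J\in\mathcal K_b$. The corresponding solution is $T$-periodic, so $\|w\|<R$.

If its $z$-component avoided the zeros of $S_J$, Step 1 would make it a nonconvergent solution for a problem in $\mathcal P'$. It therefore meets a zero. Since $k$ vanishes there, forward uniqueness keeps it at that zero. By periodicity, its $z$-component is constant. Hence $S_J(z)=0$, and $\Delta_T$ satisfies (4).

*Step 3 (contradiction).* A zero of $\Delta_T(J_\lambda,\xi)$ with $z=0$ gives a periodic solution for $q$, so it lies in $B_a$. Every other zero lies in $\Omega$. By Lemma III.3 and (D2), the Hopf degree on $\Omega$ is zero. By Lemma III.2, it is one. ∎

### E. Proof of Theorem VI.1

Near $(z^\star,0)$, system (7) reads $\dot z=-\nabla V$ and $\dot w=V-(\det\nabla S)^2w$. Its linearization is Hurwitz, which gives local exponential stability. It remains to prove global attraction.

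Three facts follow directly from (7).

- If $\theta\le1$, then $\dot z=-\nabla V$.
- If $\theta\ge1$, then $\dot w=V$.
- If $w\in I_j$ and $\theta>2$, then $z$ moves straight toward $p_j$ or is at rest. Everywhere else, $\dot V\le0$.

By the first two facts, $W=\min\{V,e^{-w}\}$ is nonincreasing. Also, $w(t)\ge\min\{w(0),0\}$.

*Step 1 (capture).* The sublevel sets of $V$ shrink to $z^\star$, and $\nabla S(z^\star)$ is nonsingular. Hence there are $c>0$ and $v_0\in(0,1]$ such that
$$\|\nabla V\|^2\ge cV\ge4V^2\quad\text{on }\{V\le v_0\}.\tag{8}$$
Let $\mathcal C=\{V\le v_0,\ \theta\le1\}$. In $\mathcal C$ we have $\dot V\le-cV$. At its points with $\theta=1$,
$$\dot\theta=-\|\nabla V\|^2/V+V<0 .$$
So $\mathcal C$ is forward invariant, and $V$ decays exponentially there. Since $|w|$ grows at rate at most $V$, it stays bounded, and $\theta\to0$. Eventually $\dot w=V-(\det\nabla S)^2w$, which gives $w\to0$.

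Suppose, for a contradiction, that a maximal solution never enters $\mathcal C$. Let $W_\infty$ be the limit of $W$ along it.

*Step 2 (the case $W_\infty>0$).* Here $w$ is bounded. Where $\theta\le2$, we have $V\le2e^{-w}$, so $z$ is bounded.

On a maximal time interval with $\theta>2$, the variable $w$ increases and meets only a bounded number of the intervals $I_j$. Within each of them, $z$ moves toward $p_j$. Between them, $V$ does not increase. Since $V$ is proper, $z$ is bounded uniformly over all such time intervals.

The solution is therefore bounded and complete. Its limit set is compact and invariant, and $W=W_\infty$ on it. Since $W$ strictly decreases where $\theta>1$, the limit set lies in $\{\theta\le1\}$. There $V=W_\infty$ and $\dot z=-\nabla V$, which forces $\nabla S^\top S=0$. As $S\ne0$, this gives $\det\nabla S=0$. Thus $\dot w=W_\infty>0$ throughout a compact invariant set, which is impossible.

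*Step 3 (the case $W_\infty=0$).* Once $W<v_0$, avoiding $\mathcal C$ forces $\theta>1$. From then on, $w=-\ln W$ increases to infinity and can serve as the time variable.

Choose an open ball $B\subset\{V\le v_0\}$ with center $z^\star$ and radius $\varepsilon$. Choose a large $j$ such that $I_j$ lies in this final regime and
$$\|p_j-z^\star\|<\varepsilon/2,\qquad(2j)^{-1/2}<\varepsilon/2,\qquad\{V\le4e^{-2^j}\}\subset B.$$

We claim that $z\in B$ at the end of $I_j$. If $\theta>4$ throughout $I_j$, then $\ell=\|z-p_j\|$ obeys $d\ell/dw=-a_j(w)\ell^3$. It ends at a value of at most $(2j)^{-1/2}$, so $z\in B$. Otherwise, $z\in B$ at the last value of $w\in I_j$ with $\theta\le4$. After that it moves straight toward $p_j\in B$ and stays in $B$.

It follows that $V\le v_0$ on $[2^j+1,2^{j+1}]$. On $[2^j+2,2^{j+1}-1]$, inequality (8) gives
$$\frac{d\ln V}{dw}=-\frac{\|\nabla V\|^2}{V^2}\le-4 .$$
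At the right endpoint, therefore,
$$\ln\theta\le-4(2^j-3)+2^{j+1}-1=11-2^{j+1}<0 .$$
This contradicts $\theta>1$. Every solution thus enters $\mathcal C$ and converges to $(z^\star,0)$. ∎
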